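# An iteration count formula for the modified Levenberg–Marquardt method

Claude

*Autonomous unpublished manuscript*

## Abstract

The modified Levenberg–Marquardt method of Chen and Ma takes full steps with the parameter $\theta\|F_k\|^\delta+(1-\theta)\|J_k^TF_k\|^\delta$, where $\theta\in[0,1]$ and $\delta\in[1,2]$. We ask how its number of iterations depends on $\theta$. In three settings we prove that this number equals an integral along the gradient flow, which is affine in $\theta$, up to an additive logarithmic error. For consistent linear systems and small tolerances, the error bound is explicit. For nonlinear systems we count the iterations needed to reach a fixed large ball from distance $R$, which can be a high power of $R$. For polynomial systems with a nondegenerate leading form and almost every starting direction, the error is $O(\log R)$, and we find its exact coefficient outside one critical case. For a class containing the Powell singular function and every remote starting point, it is $O(\log R)$ if $\delta>1$ and $O(\log^{3/2}R)$ if $\delta=1$. In contrast, for a cubic system with a degenerate leading form and suitable starting points, an intermediate $\theta$ beats both $\theta=0$ and $\theta=1$ by an arbitrarily large factor.

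**Keywords** System of nonlinear equations · Levenberg–Marquardt method · Iteration count · Gradient flow

**Mathematics Subject Classification** 65H10 · 65K05 · 90C30

## 1 Introduction

This paper concerns the cost of solving a system of equations

$$F(x)=0,\tag{1}$$

with $F:\mathbb R^n\to\mathbb R^n$ smooth, by the Levenberg–Marquardt (LM) method [1, 2]. Throughout, $\|\cdot\|$ is the Euclidean norm and $J$ is the Jacobian of $F$.

Chen and Ma [3] take as LM parameter a convex combination, with weight $\theta$, of two classical choices. Their convergence orders do not involve $\theta$, yet their iteration counts depend on it strongly. The counts also contain a regularity that seems to have gone unnoticed. In one test on the Powell singular function, $\theta=0$ takes 876402 iterations and $\theta=1$ takes 2660. The mean of these numbers is 439531, and $\theta=1/2$ takes 439534. Many other rows of their tables, though not all, behave in the same way.

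Is the iteration count of a convex combination the same convex combination of the iteration counts? If it is, mixing the two parameters cannot improve appreciably on the better one. We prove this law, up to logarithmic terms, for consistent linear systems with a small tolerance, for generic polynomial systems of a given degree in almost every starting direction, and for the Powell singular function. In the nonlinear cases we count the iterations spent outside a fixed large ball. We also show that the law can fail badly without our assumptions.

Section 2 recalls the method and related work, and introduces the integral that predicts the count. Sections 3, 4 and 5 treat the three settings, with the counterexample at the end of Sect. 4. Section 6 compares the formulas with the data of [3], and Sect. 7 concludes.

## 2 The modified Levenberg–Marquardt method and its iteration count

Put $\Phi=\frac12\|F\|^2$ and $g=\nabla\Phi=J^TF$. A subscript $k$ denotes evaluation at $x_k$. The LM step $d_k$ solves

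$$(J_k^TJ_k+\lambda_kI)d_k=-g_k.\tag{2}$$

Yamashita and Fukushima [4] proved local quadratic convergence under an error bound for $\lambda_k=\|F_k\|^2$. Fan and Yuan [5] treated $\|F_k\|^\delta$, Fischer [6] used $\|g_k\|$, and Ma and Jiang [7] mixed $\|F_k\|$ with $\|g_k\|$. The choice in [3] is $\lambda_k=\lambda(x_k)$ with

$$\lambda(x)=\theta\|F(x)\|^\delta+(1-\theta)\|g(x)\|^\delta,\qquad \theta\in[0,1],\quad\delta\in[1,2].\tag{3}$$

Ahookhosh et al. [8] analysed a family containing (3) under a Hölderian error bound.

---

**Algorithm 1** The modified LM algorithm of [3], with a tolerance

**Require:** $x_0$, $\theta$, $\delta$ and $\epsilon>0$; set $k=0$.

1. If $\|g_k\|<\epsilon$, stop.
2. Compute $\lambda_k$ from (3) and $d_k$ from (2).
3. Set $x_{k+1}=x_k+d_k$, increase $k$ by one, and go to 1.

---

The global complexity results known to us are worst-case upper bounds for LM methods with controlled parameters [9–11] and worst-case lower bounds over problem classes [12]. We seek instead the count for a given problem, up to a small additive error.

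Let $\varphi_t$ be the flow of $\dot x=-g(x)$. It is well known that a damped step such as (2) can be read as a time step of length $1/\lambda_k$ for this flow [13, 14]. This suggests comparing the number $N_\theta$ of iterations with

$$T_\theta(x)=\int_0^{S(x)}\lambda(\varphi_t(x))\,dt,\tag{4}$$

where the final time $S(x)$ does not depend on $\theta$. By (3),

$$T_\theta=\theta T_1+(1-\theta)T_0.\tag{5}$$

Hence estimates of $N_\theta-T_\theta(x_0)$ give estimates of the defect

$$D_\theta=N_\theta-\theta N_1-(1-\theta)N_0.$$

Iteration counts have been compared with integrals for interior point methods [15], and logarithmic corrections are familiar from slowly converging scalar iterations [16, Chap. 8]. We know of no such formula for the LM method.

In Sect. 3, $N_\theta$ is the index at which Algorithm 1 stops, and $S=\infty$. In Sects. 4 and 5 we fix a large radius $\rho$ and define

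$$N_\theta=\min\{k:\|x_k\|\le\rho\},\qquad S(x)=\min\{t\geq 0:\|\varphi_t(x)\|\le\rho\}.\tag{6}$$

**Remark 1** In Sects. 4 and 5, $\|g(x)\|\to\infty$ as $\|x\|\to\infty$, so the algorithm cannot stop outside a large ball. Suppose that, for a given $\theta$, it terminates from every point of the closed ball. The stopping index is upper semicontinuous, hence bounded on the ball, and the total count is then $N_\theta+O(1)$. We neither assume nor prove such termination.

Below, $c$ and $C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

## 3 Iteration count for linear systems

Let $F(x)=A(x-x_*)$, where $A\ne0$ may be singular, and let $\sigma$ be the smallest positive singular value of $A$.

**Lemma 1** *Every step of Algorithm 1 satisfies*

$$\frac{\lambda_{k+1}}{\lambda_k}\le T_\theta(x_k)-T_\theta(x_{k+1})\le1.$$

**Proof** Let $z_i$ be the coordinates of $x-x_*$ in an orthonormal eigenbasis of $A^TA$, with eigenvalues $\mu_i$. Then $\|F\|^2=\sum\mu_iz_i^2$ and $\|g\|^2=\sum\mu_i^2z_i^2$. The map $\varphi_t$ multiplies $z_i$ by $e^{-t\mu_i}$. Therefore $T_\theta\le\lambda/\sigma^2$, and $T_\theta$ is nondecreasing in each $|z_i|$. Since $\delta\ge1$, it is also convex.

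Put $t=1/\lambda_k$. The LM step multiplies $z_i$ by $(1+t\mu_i)^{-1}\ge e^{-t\mu_i}$, and $\lambda$ decreases along the flow. Hence

$$T_\theta(x_{k+1})\ge T_\theta(\varphi_t(x_k))\ge T_\theta(x_k)-1.$$

By (2), $x_k=x_{k+1}+tg_{k+1}$. The line $\tau\mapsto x_{k+1}+\tau g_{k+1}$ is tangent at $\tau=0$ to the backward flow. As $T_\theta$ is locally Lipschitz, its derivative along this line at $\tau=0$ is $\lambda_{k+1}$. Convexity gives $T_\theta(x_k)\ge T_\theta(x_{k+1})+t\lambda_{k+1}$. □

**Theorem 2** *Let $\epsilon\le\|g_0\|$ and $\epsilon^\delta\le\sigma^2\min\{1,\sigma^\delta\}$. Then, for all $\theta\in[0,1]$,*

$$-1\le N_\theta-T_\theta(x_0)\le1+\delta\log\frac{\|g_0\|}{\epsilon},\qquad |D_\theta|\le2+\delta\log\frac{\|g_0\|}{\epsilon}.$$

**Proof** The quotient $\|g\|^2/\|F\|^2$ is the mean of the $\mu_i$ with weights $\mu_iz_i^2$. A step multiplies these weights by a decreasing function of $\mu_i$, so the quotient does not increase. Thus $\lambda_k/\lambda_0\ge(\|g_k\|/\|g_0\|)^\delta$. Summing Lemma 1 and using $q\ge1+\log q$, we get

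$$T_\theta(x_0)-T_\theta(x_k)\le k\le T_\theta(x_0)+\delta\log(\|g_0\|/\|g_k\|).$$

The second inequality shows that $N_\theta$ is finite, and for $k=N_\theta-1$ it gives the upper bound. For $k=N_\theta$, the inequality $\|F\|\le\|g\|/\sigma$ and the condition on $\epsilon$ give $T_\theta(x_k)\le\lambda_k/\sigma^2\le1$. This proves the lower bound. The estimate of $D_\theta$ follows from (5). □

**Remark 2** For $\delta=1$, $T_0$ is the length of the gradient trajectory, for which sharp bounds in the linear case are given in [17]. For $\delta=2$, $T_0$ is the total decrease of $\Phi$ along the trajectory. Both descriptions also hold for nonlinear $F$.

## 4 Iteration count for polynomial systems

Let $\mathbb S$ be the unit sphere.

**Assumption 3** $F$ is a polynomial map of degree $p\ge2$, and its homogeneous part $P$ of degree $p$ satisfies:

(a) $P$ has no zero on $\mathbb S$;

(b) $\det P'$ is not identically zero.

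These conditions hold for generic systems of degree $p$. They hold for the two Broyden functions, the discrete boundary value function and the discrete integral equation function of [18]. They also hold for the singular versions tested in [3], which differ by an affine term.

Fix $\theta$ and $\delta$; constants in this section may depend on both. Define

$$\alpha=\begin{cases}(2p-1)\delta-2p+2,&\theta<1,\\ p\delta-2p+2,&\theta=1.\end{cases}\tag{7}$$

Note that $\alpha\ge1$ if $\theta<1$. Write $r=\|x\|$. For large $r$, Euler's identity gives

$$Jx=pF+O(r^{p-1}),\qquad \nabla^2\Phi\,x=(2p-1)g+O(r^{2p-2}).\tag{8}$$

With Assumption 3(a), it follows that

$$\|F\|\asymp r^p,\qquad x^Tg\asymp r^{2p},\qquad\|g\|\asymp r^{2p-1},\qquad\lambda\asymp r^{\alpha+2p-2}.\tag{9}$$

**Lemma 4** *Let Assumption 3 hold and $\alpha\ge0$. For large $r$, the LM step $d$ at $x$ satisfies $\|x+d\|^2\le r^2(1-cr^{-\alpha})$.*

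**Proof** Put $w=(JJ^T+\lambda I)^{-1}F$, so that $d=-J^Tw$, and put $m=F^Tw=\|d\|^2+\lambda\|w\|^2$. Since $\|J\|^2\le C\lambda$, we have

$$m\ge c\|F\|^2/\lambda\ge cr^{2-\alpha},\qquad\|w\|\le\|F\|/\lambda\le Cm/\|F\|.$$

By (8), $x^Td=-pm+O(m/r)$. Hence $\|x+d\|^2\le r^2-(2p-1)m+O(m/r)\le r^2-m$. □

Let $x_0=R\xi$ with $\xi\in\mathbb S$ and $R>\rho$. By (9), the norm decreases along the flow. We parametrize the trajectory as $x(s)$ with $\|x(s)\|=r(s)=Re^{-s}$, for $0\le s\le\bar s=\log(R/\rho)$. Then $ds/dt=x^Tg/r^2$, so

$$T_\theta(x_0)=\int_0^{\bar s}\Lambda(x(s))\,ds,\qquad\Lambda(x)=\frac{r^2\lambda(x)}{x^Tg(x)}\asymp r^\alpha.\tag{10}$$

The direction $U=x/r$ satisfies

$$U'=V(U,1/r),\qquad V(u,1/r)=u-\frac{g(ru)}{u^Tg(ru)}.$$

The field $V$ extends smoothly to $1/r=0$. There it equals $-\nabla_{\mathbb S}\psi$, where $\psi=\frac1p\log\|P\|$ and $\nabla_{\mathbb S}$ is the gradient on the sphere. Let $U^0$ solve $(U^0)'=-\nabla_{\mathbb S}\psi(U^0)$ with $U^0(0)=\xi$.

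Every gradient trajectory of an analytic function on a compact analytic manifold converges [19], so $U^0(s)$ tends to a critical point $\xi_\infty$. We call $\xi$ *regular* if $P'(\xi)$ is nonsingular and the Hessian of $\psi|_{\mathbb S}$ at $\xi_\infty$ is positive semidefinite.

Almost every $\xi$ is regular. Indeed, for a $C^1$ diffeomorphism of a manifold, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set [20]. Apply this to the time-one map of $-\nabla_{\mathbb S}\psi$, and use Assumption 3(b).

The next lemma shows that the discretization errors do not accumulate beyond the order of the current step length.

**Lemma 5** *Let Assumption 3 hold, $\alpha>0$, $a=\min\{1,\alpha\}$, and let $\xi$ be regular. If $\rho$ is large, the polygon through $x_0,\dots,x_{N_\theta}$ can be parametrized as $X(s)$ with $\|X(s)\|=r(s)$. On $[0,\bar s]$, the direction $W=X/r$ satisfies*

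$$\|U-U^0\|+\|W-U^0\|\le Cr^{-a},\qquad\|U-W\|\le Cr^{-\alpha},$$

*with $C$ independent of $R$ and $\rho$.*

**Proof** By Lemma 4, $N_\theta$ is finite. We have $\|d_k\|\le\|g_k\|/\lambda_k\le Cr_k^{1-\alpha}$. So for $X$ on the $k$th segment, $r=\|X\|\asymp r_k$ and

$$-\lambda_kd_k=g_k+J_k^TJ_kd_k=g(X)+O(r^{2p-1-\alpha}).\tag{11}$$

By (9), $X^Td_k<0$, so the parametrization exists, with $X'=-r^2d_k/(X^Td_k)$. Then (11) gives

$$W'=V(W,1/r)+O(r^{-\alpha}).$$

On the tangent space at $\xi_\infty$, the derivative of $V(\cdot,0)$ is negative semidefinite. Chords of $\mathbb S$ near $\xi_\infty$ are almost parallel to this space. Hence there is $\beta>0$ such that

$$(u-\tilde u)^T\big(V(u,\nu)-V(\tilde u,\nu)\big)\le\tfrac a2\|u-\tilde u\|^2\tag{12}$$

whenever $0\le\nu\le\beta$ and $u,\tilde u\in\mathbb S$ lie within $\beta$ of $\xi_\infty$. Let $L$ be a Lipschitz constant of $V$. Choose $s_0$ such that $\|U^0(s)-\xi_\infty\|\le\beta/2$ for $s\ge s_0$, and take $\rho\ge1/\beta$.

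Let $y$ be $\|U-U^0\|$ or $\|W-U^0\|$. Then $y(0)=0$, and as long as $y\le\beta/2$ we have, almost everywhere,

$$y'\le\big(\tfrac a2+L\mathbf 1_{\{s\le s_0\}}\big)y+Cr^{-a}.$$

Gronwall's inequality yields

$$y(s)\le Ce^{Ls_0}\int_0^se^{a(s-\tau)/2}R^{-a}e^{a\tau}\,d\tau\le Cr(s)^{-a}.$$

For large $\rho$ this is less than $\beta/2$, so the estimate holds on all of $[0,\bar s]$. In particular, (12) applies to the pair $U,W$ for $s\ge s_0$. The same argument for $y=\|U-W\|$, with forcing term $Cr^{-\alpha}$, gives the second estimate. □

**Theorem 6** *Let Assumption 3 hold, let $\xi$ be regular, and let $\rho$ be sufficiently large. Start from $x_0=R\xi$, and let $R\to\infty$.*

*(a) If $\alpha>0$, then $T_\theta(x_0)\asymp R^\alpha$ and*

$$N_\theta=T_\theta(x_0)+\Big(p+\frac{\alpha-1}2\Big)\log R+o(\log R).\tag{13}$$

*The remainder is $O(1)$ if the Hessian of $\psi|_{\mathbb S}$ at $\xi_\infty$ is positive definite.*

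*(b) If $\alpha=0$, then $N_\theta$ and $T_\theta(x_0)$ are $O(\log R)$.*

*(c) If $\alpha<0$, then $T_\theta(x_0)=O(1)$ and $N_\theta=\log R\big/\log\frac p{p-1}+O(1)$.*

**Proof** The orders of $T_\theta(x_0)$ follow from (10), and the rest of (b) follows from Lemma 4.

For (a), put $\omega(s)=\|U^0(s)-\xi_\infty\|+r(s)^{-a}$. Then $\int_0^{\bar s}\omega\,ds=o(\log R)$. In the positive definite case $U^0$ converges exponentially, and this integral is $O(1)$.

We first replace the trajectory in (10) by the polygon. On $\mathbb S$ we have $\|P\|=e^{p\psi}$ and $P'^TP=pe^{2p\psi}(u+\nabla_{\mathbb S}\psi)$. Therefore $u\mapsto r^{-\alpha}\Lambda(ru)$ differs by $O(1/r)$, in $C^1(\mathbb S)$, from a smooth function of $\psi$ and $\|\nabla_{\mathbb S}\psi\|^2$. Both arguments are stationary at $\xi_\infty$. The spherical gradient of $r^{-\alpha}\Lambda(ru)$ is thus $O(\|u-\xi_\infty\|+1/r)$, and Lemma 5 gives

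$$|\Lambda(x(s))-\Lambda(X(s))|\le Cr^\alpha\omega\,\|U-W\|\le C\omega(s).\tag{14}$$

Next we integrate over a segment $X=x_k+\tau d_k$, $0\le\tau\le1$, with $k\le N_\theta-2$. It corresponds to an interval $[s_k,s_{k+1}]$ of length $h_k\asymp r_k^{-\alpha}$. Put $\omega_k=\omega(s_k)$. Then $h_k\le C\omega_k$, and $\omega_k\le C\omega(s)$ on this interval. By Lemma 5 and (11), the angle between $-d_k$ and $x_k$ is $O(\omega_k)$. Hence

$$d_k=-h_kx_k+O(h_k\omega_kr_k).$$

By (8) and (9), $x^T\nabla\lambda=(\alpha+2p-2+O(1/r))\lambda$, and the first and second derivatives of $\lambda$ are $O(\lambda/r)$ and $O(\lambda/r^2)$. Taylor's formula, (2) and (8) now give

$$\begin{aligned}
\lambda(X)&=\big(1-\tau(\alpha+2p-2)h_k\big)\lambda_k+O(h_k\omega_k\lambda_k),\\
g(X)&=\big(1-\tau(2p-1)h_k\big)g_k+O(h_k\omega_k\|g_k\|),\\
-\lambda_kd_k&=(1-ph_k)g_k+O(h_k\omega_k\|g_k\|).
\end{aligned}$$

Since $ds=-X^Td_k\,d\tau/r^2$ and $X^Tg_k\asymp r\|g_k\|$, we obtain

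$$\int_{s_k}^{s_{k+1}}\Lambda(X)\,ds=\int_0^1\lambda(X)\frac{-X^Td_k}{X^Tg(X)}\,d\tau=1-\Big(p+\frac{\alpha-1}2\Big)h_k+O(h_k\omega_k).$$

Sum over $k$. The last segment contributes $O(1)$, while $\sum h_k=\log R+O(1)$ and $\sum h_k\omega_k\le C\int_0^{\bar s}\omega\,ds$. With (10) and (14), this proves (a).

For (c), put $a=\min\{1,-\alpha\}$ and take a closed cone around $\xi$ on which $P'$ is nonsingular away from the origin. For large $r$ in this cone, (8) and (9) give

$$x+d=x-\big(I+\lambda(J^TJ)^{-1}\big)^{-1}J^{-1}F=(1-1/p)x+O(r^{1-a}).$$

While the iterates stay in the cone and outside the ball, their norms decrease geometrically, so $\sum r_k^{-a}\le C\rho^{-a}$. The total change of direction is therefore $O(\rho^{-a})$, and for large $\rho$ the iterates reach the ball without leaving the cone. Summing $\log(r_k/r_{k+1})=\log\frac p{p-1}+O(r_k^{-a})$ finishes the proof. □

**Theorem 7** *Under the assumptions of Theorem 6, let $0<\theta<1$. Then $D_\theta=O(\log R)$. If $\delta\ne2-2/p$, then $D_\theta=(\theta\kappa+o(1))\log R$, where $\kappa>0$ is given by*

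$$\kappa=\begin{cases}\dfrac{(p-1)\delta}2,&\delta>2-2/p,\\[2ex] \dfrac{(2p-1)\delta+1}2-\dfrac1{\log\frac p{p-1}},&\delta<2-2/p.\end{cases}$$

**Proof** Apply Theorem 6 with the weights $0$, $\theta$ and $1$. The integrals cancel by (5). The coefficient in (13) is $((2p-1)\delta+1)/2$ for the first two weights. For the weight $1$, $\alpha$ has the sign of $\delta-2+2/p$, and the coefficient is $(p\delta+1)/2$ when $\alpha>0$. In the second case, positivity follows from $\log\frac p{p-1}>1/p$. □

**Remark 3** The logarithmic order in Theorem 7 is thus sharp. By (7), the smallest order of growth is attained at $\theta=\delta=1$, in agreement with the experiments in [3].

Assumption 3 cannot simply be omitted. Without it, the convex combination can be much better than both of its ends.

**Theorem 8** *Let $\delta=1$, $h(z)=2z^3-9z^2+12z$, and*

$$F(u,v)=(Q(u,v),\,u)^T,\qquad Q(u,v)=u^3h(20v/u),$$

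*so that $Q$ is a cubic form. For each $\theta\in(0,1)$ and each sufficiently large $\rho$, there are starting points of arbitrarily large norm for which $N_\theta$ is finite and*

$$N_\theta\le60(1-\theta)\min\{N_0,N_1\}.$$

**Proof** Put $z=20v/u$ and let $\Sigma=\{u>0,\ 2\le z\le3\}$. We have

$$\nabla Q=u^2\big(24z-9z^2,\ 20h'(z)\big)^T,\qquad h'(z)=6(z-1)(z-2).$$

So $-\nabla Q$ points strictly into $\Sigma$ on both boundary rays. On $\Sigma$ we have $Q\ge4u^3$, $\|\nabla Q\|\le241u^2$ and $r\le1.012u$. Hence $x^T\nabla Q=3Q\ge0.049\,r\|\nabla Q\|$.

For the weight $1$, we have $\lambda\asymp r^3$ and $\|\nabla Q\|^2\asymp r^4$ on $\Sigma$. The vector $-Q\nabla Q/(\|\nabla Q\|^2+\lambda)$ solves (2) with residual $O(r)$, so

$$d=-Q\nabla Q/\|\nabla Q\|^2+O(1).$$

The leading term has length at most $r/3$. It takes $v$ to

$$\frac u{20}\Big(z-\frac{400hh'}{400h'^2+(24z-9z^2)^2}\Big).$$

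The bracket equals $2$ at $z=2$ and is less than $-0.4$ at $z=2.2$. By continuity, for each large $u_0$ there is $x_0=(u_0,v_0)\in\Sigma$ whose next iterate is $(u_1,0)$ with $u_1\ge u_0/2$. On the positive $u$-axis the step is $(-u/(1+u),0)$. Thus $N_1\ge u_0/2-\rho$.

For the weight $0$, every step has length at most $\|g\|/\lambda=1$. Thus $N_0\ge u_0-\rho$.

For $0<\theta<1$, we have $\|g\|\asymp r^5$ and $\|J\|^2=O(r^4)$ on $\Sigma$, so

$$d=-\frac{\nabla Q}{(1-\theta)\|\nabla Q\|}+O(1/r).$$

For large $\rho$, these bounded steps point inwards near the boundary rays, so the iterates stay in $\Sigma$ until they reach the ball. Each step reduces $r$ by at least $0.04/(1-\theta)$. Therefore $N_\theta\le26(1-\theta)u_0+1$, and the claim follows for large $u_0$. □

## 5 Iteration count for the Powell singular function

The Powell singular function [18] is

$$F(x)=\big(x_1+10x_2,\ \sqrt5(x_3-x_4),\ (x_2-2x_3)^2,\ \sqrt{10}(x_1-x_4)^2\big)^T.$$

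It violates Assumption 3, because its equations have different degrees. However, the two squared linear forms have orthogonal gradients, and Algorithm 1 is invariant under orthogonal changes of variables. The function therefore belongs to the following class.

**Assumption 9** In suitable orthonormal coordinates, $F(x)=(Bx,\,a_1x_1^2,\dots,a_mx_m^2)$ with $B\in\mathbb R^{(n-m)\times n}$ and $a_i>0$, and $F$ vanishes only at the origin.

In this section the subscripts $i,j$ denote components, $a_i=0$ for $i>m$, and constants are independent of $\theta$. With $M=B^TB$,

$$g_i=(Mx)_i+2a_i^2x_i^3,\quad J^TJ=M+\operatorname{diag}(4a_i^2x_i^2),\quad H:=\nabla^2\Phi=M+\operatorname{diag}(6a_i^2x_i^2).$$

Put $f=\|F\|$ and $Z_i=f+|g_i|$, so that $Z_i\asymp f+a_i^2|x_i|^3$. Assumption 9 gives $\|x\|\le C(f+\sqrt f)$, and $x^Tg\ge f^2$. Hence, for $\|x\|\ge1$,

$$\|x\|\le Cf,\qquad f\le Z_i\le C\|g\|,\qquad\|J\|^2\le Cf\le C\lambda.\tag{15}$$

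Let $\hat T$ be the integral (4) stopped at the unit sphere, which the flow crosses transversally. Outside the unit ball, $\hat T$ is $C^1$ and $\nabla\hat T^Tg=\lambda$. Put $\ell=1$ if $\delta>1$, and $\ell=\sqrt{\log f}$ if $\delta=1$.

**Lemma 10** *Let Assumption 9 hold. If $f(x)$ is large, then $|\partial_i\hat T(x)|\le C\ell\lambda/Z_i$ for all $i$.*

**Proof** In this proof $f,g,\lambda,Z_i,\ell$ without an argument are evaluated at $x$, while $J$ and $H$ are evaluated along $\varphi_t(x)$. Let $S$ be the time at which this trajectory reaches the unit sphere.

By (15), $f(t)\le fe^{-ct}$ on $[0,S]$, so $S\le C\log f$. Since $\Phi$ is convex, $\|g(t)\|$ is nonincreasing, and $\|g(t)\|^2\le\Phi(\varphi_{t-1}(x))$ for $t\ge1$. Thus $\|g(t)\|\le C\|g\|e^{-ct}$. The weight $w(t)=e^{-c(\delta-1)t}$ satisfies $\int_0^Sw^2dt\le C\ell^2$.

Let $v$ solve the variational equation $\dot v=-Hv$ on $[t_0,S]$. From $\frac d{dt}\|v\|^2\le-2\|Jv\|^2$ and the Cauchy–Schwarz inequality,

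$$I(v):=\|v(S)\|+\int_{t_0}^Sw\|Jv\|\,dt\le C\ell\|v(t_0)\|.\tag{16}$$

Also $\frac d{dt}|v_j|\le-6a_j^2x_j(t)^2|v_j|+\|Mv\|$ almost everywhere, and $\|Mv\|\le C\|Jv\|$. Multiplying by the nonincreasing weight $w$ and integrating, we get

$$\int_{t_0}^Sw\|Hv\|\,dt\le C\ell\|v(t_0)\|.\tag{17}$$

Now let $t_0=0$ and $v(0)=e_i$, the $i$th unit vector. Differentiating (4), including its upper limit, and using (17) gives

$$|\partial_i\hat T|\le C(1+\theta f^{\delta-1})I(v)+C\ell(1-\theta)\|g\|^{\delta-1}.$$

By (15), it suffices to show that $I(v)\le C\ell f/Z_i$.

Put $b=(1+\|B\|)f$, which bounds $\|Mx(t)\|$, and put $y(t)=|x_i(t)|$ and $y_0=y(0)$. If $a_i^2y_0^3\le b$, then $Z_i\le Cf$ and (16) is enough. Otherwise $Z_i\le Cy_0^3$. Let $t_1$ be the first time at which $a_i^2y^3=b$. Since $f$ is large, $y>1$ on $[0,t_1]$, so $t_1<S$. On this interval,

$$a_i^2y^3\le-\dot y\le2a_i^2y^3+b.\tag{18}$$

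Hence $\frac d{dt}\log(2a_i^2y^3+b)\ge-6a_i^2y^2$, which gives

$$E(t):=\exp\Big(-\int_0^t6a_i^2y^2\,d\tau\Big)\le\frac32\Big(\frac{y(t)}{y_0}\Big)^3.$$

Using (18) to change variables, and $f\ge a_iy_0^2$, we obtain

$$E(t_1)+\int_0^{t_1}yE\,dt\le\frac{Cf}{y_0^3}+\frac C{y_0}\le\frac{Cf}{Z_i}.\tag{19}$$

Let $\Pi(t,\tau)$ be the solution operator of the variational equation, and let $t'=\min\{t,t_1\}$. Variation of constants gives

$$v(t)=E(t')\Pi(t,t')e_i-\int_0^{t'}E(\tau)\Pi(t,\tau)Me_i\,d\tau.$$

For $t<t_1$ the first term is $E(t)e_i$, and $\|Je_i\|\le Cy$. Apply (16) to $\Pi(\cdot,t_1)e_i$ and to each $\Pi(\cdot,\tau)Me_i$. Since $y>1$, it follows that $I(v)$ is at most $C\ell$ times the left side of (19). □

Write one LM step as $x^+=x+d$. We measure its relative size by

$$\eta=\frac{\|d\|}f+\sum_i\frac{\zeta_i}{Z_i},\qquad\zeta_i=2a_i^2\big|(x_i^+)^3-x_i^3\big|.$$

**Lemma 11** *Let Assumption 9 hold and let $f(x)$ be large. Then $f(X)\asymp f$ and $Z_i(X)\asymp Z_i$ for $X$ on the segment $[x,x^+]$. Moreover, $f^+\le f$ and*

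$$\eta\le C\log\frac f{f^+}+7\sum_i\log\frac{Z_i}{Z_i^+}.\tag{20}$$

**Proof** Equation (2) reads

$$(\lambda+4a_i^2x_i^2)d_i=-q_i,\qquad q_i=2a_i^2x_i^3+(Mx^+)_i=g_i+(Md)_i.$$

We have $\|Bx^+\|\le\|F+Jd\|\le f\le C\lambda$. Hence $d_i=-\beta_ix_i+\varepsilon_i$ with $0\le\beta_i\le\frac12$ and $|\varepsilon_i|\le C$, where $\beta_i=0$ for $i>m$. So $\|d\|\le C\sqrt f$ and $\frac12|x_i|-C\le|X_i|\le|x_i|+C$. These bounds prove the first assertion.

Expanding $\Phi$ and using (2), we find

$$\Phi(x^+)-\Phi(x)=-\lambda\|d\|^2-\tfrac12\|Bd\|^2+\sum_ia_i^2d_i^2\big(-x_i^2+2x_id_i+\tfrac12d_i^2\big).$$

The bracket is at most $-x_i^2+2x_i\varepsilon_i+\varepsilon_i^2\le2\varepsilon_i^2$. For large $f$, therefore, $\Phi$ decreases by at least $\frac12\lambda\|d\|^2$. By (15), $\lambda\|d\|\ge\lambda\|g\|/(\lambda+\|J\|^2)\ge cf$. Thus

$$\|d\|/f\le C\log(f/f^+).\tag{21}$$

Finally, $g_i^+=(1-\mu_i)q_i$ and $\zeta_i=\mu_i|q_i|$, where for large $f$

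$$0\le\mu_i=\frac{2a_i^2\big(x_i^2+x_ix_i^++(x_i^+)^2\big)}{\lambda+4a_i^2x_i^2}\le\frac{7a_i^2x_i^2+C}{\lambda+4a_i^2x_i^2}\le\frac74.$$

So $|1-\mu_i|\le1-\mu_i/7$, and $Z_i^+\le Z_i+\|Md\|-\zeta_i/7$. This gives $\zeta_i/Z_i\le7\log(Z_i/Z_i^+)+C\|d\|/f$. Together with (21), it proves (20). □

**Theorem 12** *Let Assumption 9 hold and let $\rho$ be sufficiently large. There is $C=C(F,\delta,\rho)$ such that, for every $\theta\in[0,1]$ and every $x_0$ with $R=\|x_0\|>\rho$,*

$$|N_\theta-T_\theta(x_0)|+|D_\theta|\le\begin{cases}C\log R,&1<\delta\le2,\\ C\log^{3/2}R,&\delta=1.\end{cases}$$

*In particular, $N_0=\frac12\|F(x_0)\|^2+O(\log R)$ when $\delta=2$.*

**Proof** Consider a step from a point $x$ with $\|x\|>\rho$, and let $X=x+\tau d$ with $0\le\tau\le1$. Put

$$\Delta=g(X)+\lambda d=g(X)-g-J^TJd.$$

With $y_i=\max\{|x_i|,|x_i^+|\}$ we have $\zeta_i\ge\frac32a_i^2y_i^2|d_i|$. Hence

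$$|g_i(X)-g_i|+|\Delta_i|\le C(\|d\|+\zeta_i)\le C\eta Z_i.\tag{22}$$

For $i\le m$, we have $|X_i^2-x_i^2|\le2y_i|d_i|\le C\eta f$. This is clear if $y_i\le1$, and otherwise it follows from $Z_i\le Cfy_i$. Thus $\|F(X)-F(x)\|\le C\eta f$. With (15), (22) and Lemma 11, this yields $|\lambda(X)-\lambda|\le C\eta\lambda$.

Since $\lambda d=\Delta-g(X)$, Lemmas 10 and 11 and (22) give

$$\hat T(x)-\hat T(x^+)=\frac1\lambda\int_0^1\big(\lambda(X)-\nabla\hat T(X)^T\Delta\big)\,d\tau=1+O(\ell\eta).\tag{23}$$

Sum (23) over the first $K\le N_\theta$ steps. Initially $f,Z_i\le CR^3$, and by Lemma 11 they remain at least $1$. So (20) telescopes to $\sum\eta\le C\log R$. If $\delta=1$, then $\ell\le C\sqrt{\log R}$, because $f$ does not increase. As $\hat T\ge0$, the number $K$ is bounded, so $N_\theta$ is finite.

Now take $K=N_\theta$. Both $\hat T(x_K)$ and $\hat T(x_0)-T_\theta(x_0)$ are values of $\hat T$ in the ball of radius $\rho$, and are therefore bounded. This proves the estimate of $N_\theta-T_\theta(x_0)$. The other claims follow from (5) and Remark 2. □

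## 6 Numerical example

We compare the results with the counts published in [3, Tables 1 and 3]; no new runs were made. Those counts include the iterations inside the ball (see Remark 1), so the comparison is only an illustration. Dots inside the integer entries of [3, Table 1] are read as digit separators.

**Table 1** Published counts and their defects. The start is the stated multiple of the standard point in [18]

| Function | Start | $\delta$ | $\theta=0$ | $\theta=1/2$ | $\theta=1$ | Defect |
|---|---|---|---|---|---|---|
| Powell singular | 100 | 1 | 510 | 356 | 199 | 1.5 |
| Powell singular | 100 | 1.5 | 876402 | 439534 | 2660 | 3 |
| Powell singular | 10 | 2 | 807724 | 404107 | 485 | 2.5 |
| Broyden tridiagonal | 100 | 1 | 564 | 297 | 29 | 0.5 |
| Broyden banded | 100 | 1 | 571 | 299 | 25 | 1 |

In the third row, $x_0=(30,-10,0,10)^T$. The main term of Theorem 12 for $\theta=0$ is $\frac12\|F(x_0)\|^2=807700$, against the published 807724.

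The data also show the logarithmic term of Theorem 6. The two Broyden functions have $P_i=-2x_i^2$ and $P_i=5x_i^3$, with $n=30$ and $\xi=-(1,\dots,1)^T/\sqrt{30}$. This direction is regular and is a nondegenerate minimizer of $\psi|_{\mathbb S}$. For $\delta=1$, (10) and Lemma 5 give $T_0=R+O(1)$. They also give $T_1=\frac{\sqrt{30}}4\log R+O(1)$ for the tridiagonal function and $T_1=O(1)$ for the banded one. Table 2 compares the resulting formulas, without their bounded remainders, with the data.

**Table 2** Increase of the count from $R=10\sqrt{30}$ to $R=100\sqrt{30}$, for $\delta=1$

| Function | $\theta$ | Formula | Predicted | Published |
|---|---|---|---|---|
| Broyden tridiagonal | 0 | $R+2\log R$ | 497.6 | 498 |
| Broyden tridiagonal | 1/2 | $R/2+(2+\sqrt{30}/8)\log R$ | 252.7 | 252 |
| Broyden banded | 0 | $R+3\log R$ | 499.9 | 500 |
| Broyden banded | 1/2 | $R/2+3\log R$ | 253.4 | 253 |
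| Broyden banded | 1 | $\log R/\log(3/2)$ | 5.7 | 6 |

## 7 Conclusion

Under the assumptions of Theorems 2, 6 and 12, the iteration count of the modified LM method is the integral of its parameter along the gradient flow, up to logarithmic terms. The count is then almost affine in $\theta$, so an intermediate weight gains at most a logarithmic term over the better end point. Theorem 8 shows that this can fail for systems whose equations have different degrees. Three questions remain open: which of those systems obey the law, the precise asymptotics of the defect in the critical case $\delta=2-2/p$, and whether the exponent $3/2$ in Theorem 12 can be lowered to $1$.
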